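# Measurement Complexity of Continuous-time Data-driven Safety Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noise-free state measurements certify finite-horizon safety of an unknown autonomous system on $\mathbb R^n$ with known Lipschitz and speed bounds. Let $\varepsilon$ be the risk, $1-\beta$ the confidence, $\gamma$ the safety margin, and $N=\lceil\ln(1/\beta)/\varepsilon\rceil$. For fixed $n\ge4$ and small $\varepsilon,\beta,\gamma$, every method, however adaptive, needs order

$$N+\min\{N\gamma^{-1/2},\;N^{1-1/(n-2)}\gamma^{-1}\}$$

measurements for the worst dynamics and initial distribution, even when the initial and unsafe sets are cubes. An algorithm that may revisit its sampled runs attains this order, and returns a barrier certificate, whenever the two sets are compact and disjoint and the unsafe set satisfies a cone condition. For $n=2$ the optimal order is $N+\gamma^{-1/2}$. For $n=3$ our bounds agree up to a squared logarithm.

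## I. Introduction

Barrier certificates [3] establish safety through conditions on a scalar function of the state. Without a model, these conditions must be checked on data, such as state pairs spread over the domain [4] or sampled trajectories [2], [5]. In continuous time, trajectory data have two costs: the number of runs, and the number of measurements along each run.

Rickard, Abate and Margellos [1] obtain probably approximately correct (PAC) guarantees for continuous trajectories from discretised ones, by tightening the barrier condition in proportion to the sampling step. The number of runs that PAC guarantees require is well studied [6], [7]. We study how far the total number of measurements can be reduced, by any method.

The inter-sample bounds in [1], and in recent work on conformal prediction [8], fill the gaps in each run using regularity constants. Runs of one system carry more information than this, because they share a vector field. Existing minimax results do not quantify the benefit for verification. Those in [9] concern reachable sets estimated from independent endpoints, and exclude adaptive sampling. Those in [10], [11] concern estimation of the vector field from prescribed observation times.

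For fixed dimension, sets, horizon and regularity bounds, and with exact measurements, we establish the following.

- We prove a worst-case lower bound for all randomised adaptive verifiers, jointly in small risk, confidence parameter and margin. Its exponent is governed by $n-2$.
- We match it, up to a squared logarithm when $n=3$ and up to constants for every other $n\ge2$, if runs can be revisited and the unsafe set satisfies a cone condition. For $n\ge4$, a constant number of measurements per run suffices in the worst case exactly when $N$ is at least of order $\gamma^{-(n-2)}$.
- We separate this optimum polynomially from every schedule fixed in advance, and from the tightening of [1] with any certificate template.

Several ingredients have precedents. Resolving few solutions finely and many coarsely is the principle of multilevel methods for parametric problems [12], [13], where the parameter points are chosen by the algorithm. Reusing earlier checks also amortises collision detection in motion planning [14], and hidden bumps are a standard source of lower bounds [15]. Here the runs come from an arbitrary unknown distribution. We gain two dimensions by matching them up to a time shift and by confining the difficult ones to a thin set.

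*Notation.* Norms are Euclidean. A set is $\rho$-separated if its points are pairwise at least $\rho$ apart. The positive constants $c,C$, and those implicit in $O,\Omega,\Theta,\asymp$, depend only on $n,L,V,T,X_I,X_U$, introduced below. They may depend exponentially on $n$ and $LT$.

## II. Safety and Barrier Certificates

Fix $n\ge2$ and $L,V,T>0$. Let $\mathcal F$ be the class of $L$-Lipschitz maps $f:\mathbb R^n\to\mathbb R^n$ with $\|f\|\le V$, and consider

$$\dot x(t)=f(x(t)),\qquad x(0)\in X_I,\quad t\in[0,T],\tag{1}$$

with flow $\varphi_t$. The initial set $X_I$ and the unsafe set $X_U$ are compact and at distance $D>0$. Write $\delta(x)=\operatorname{dist}(x,X_U)$.

**Property 1 (Safety with a Margin).** A trajectory is *safe* if it avoids $X_U$ on $[0,T]$. The field $f$ is *$\gamma$-safe* if $\delta(x(t))\ge\gamma$ on $[0,T]$ for every trajectory of (1).

**Assumption 1 (Cone Condition).** There are $\kappa\in(0,1]$, $R>0$ and a finite set $\mathcal E$ of unit vectors with the following property. Each $u\in X_U$ has a direction $e\in\mathcal E$ such that, for all $\sigma\in[0,R]$, the closed ball with centre $u+\sigma e$ and radius $\kappa\sigma$ lies in $X_U$.

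This holds for finite unions of compact convex sets with nonempty interior, and for closures of bounded Lipschitz domains.

For a function $B$, put $\Delta=\inf_{X_U}B-\sup_{X_I}B$. The barrier conditions of [1], which imply that a trajectory is safe, are

$$B\le0\text{ on }X_I,\qquad B>0\text{ on }X_U,\tag{2}$$

$$\tfrac{d}{dt}B(x(t))<\Delta/T,\qquad t\in[0,T].\tag{3}$$

On a grid $0=t_0<\dots<t_M=T$ with largest step $\bar t$, the method of [1] enforces (3) through

$$\max_k\frac{B(x(t_k))-B(x(t_{k-1}))}{t_k-t_{k-1}}<\frac\Delta T-d,\qquad d=\bar tV(\mathcal M_BL+V\mathcal L_B).\tag{4}$$

Here $\nabla B$ is $\mathcal L_B$-Lipschitz and bounded by $\mathcal M_B$, and we have inserted the known bounds $L,V$ for the unknown $f$. No choice of $B$ makes this test inexpensive near $X_U$.

**Proposition 1 (Cost of Tightening).** If (2) and (4) hold for a trajectory that comes within $2\gamma\le D/2$ of $X_U$, then $M>LDT/(8\gamma)$.

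*Proof.* The derivative in (3) is $(d/\bar t)$-Lipschitz in time, so it exceeds its mean over a grid interval by at most $d/2$. It is therefore less than $\Delta/T-d/2$ throughout. If $\delta(x(t))\le2\gamma$, integration gives

$$\inf_{X_U}B-2\gamma\mathcal M_B\le B(x(t))<\inf_{X_U}B-td/2 .$$

Since $Vt\ge D/2$ and $d\ge\bar tVL\mathcal M_B$, we obtain $\bar t<8\gamma/(LD)$. Finally, $M\ge T/\bar t$. ∎

## III. Data-Driven Verification and Its Limits

Let $x^1,x^2,\dots$ be runs of (1) whose initial states are drawn independently from an unknown distribution $\mathbb P$ on $X_I$. A *measurement* specifies a pair $(i,t)$ and returns $x^i(t)$. Pairs may be requested in any order, as with a simulator or a repeatable experiment. The *risk* of $(f,\mathbb P)$ is the probability that a run is unsafe.

**Definition 1 (Verifier).** An $(\varepsilon,\beta,\gamma)$-verifier with budget $Q$ is a possibly randomised algorithm that makes at most $Q$ measurements and then accepts or rejects. For all $f\in\mathcal F$ and all $\mathbb P$, it must be

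- *sound:* if the risk exceeds $\varepsilon$, it accepts with probability at most $\beta$;
- *complete:* if $f$ is $\gamma$-safe, it accepts with probability at least $1/2$.

Throughout, $N=\lceil\ln(1/\beta)/\varepsilon\rceil$.

### A. The Fixed-Schedule Case

A verifier has a *fixed schedule* if it chooses all its pairs $(i,t)$ before seeing data. The times may be random and may differ between runs.

**Theorem 1 (Fixed Schedules).** For all $n\ge2$ and $L,V,T>0$ there are disjoint cubes $X_I,X_U$ and $\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$, $\varepsilon\le2^{-n-1}$ and $\beta\le1/20$, then every fixed-schedule verifier has $Q\ge c/(\varepsilon\sqrt\gamma)$.

Linear interpolation with step $h$ has error at most $LVh^2/8$, so $N$ runs on a uniform grid achieve $O(N/\sqrt\gamma)$. Theorem 1 is thus sharp for fixed $\beta$.

### B. Extension to the Adaptive Case

Define

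$$q_n(N,\gamma)=\begin{cases}N+\gamma^{-1/2},&n=2,\\[2pt] N+\min\{N\gamma^{-1/2},\;N^{1-1/(n-2)}\gamma^{-1}\},&n\ge3.\end{cases}\tag{5}$$

**Theorem 2 (Lower Bound).** For the cubes and parameter ranges of Theorem 1, every verifier has $Q\ge c\,q_n(N,\gamma)$.

**Theorem 3 (Matching Guarantees).** Consider Assumption 1, and let $\varepsilon,\beta\in(0,1)$ and $0<\gamma\le\min\{D,1/2\}$. With a suitable step and budget, Algorithm 1 is a verifier with

$$Q\le C\,q_n(N,\gamma)\quad(n\ne3),\qquad Q\le C\,q_3(N,\gamma)\ln^2(1/\gamma)\quad(n=3).$$

It uses $N$ runs and $O(\ln(1/\gamma))$ batches of measurements, and accepts every $\gamma$-safe field with probability one. On acceptance it returns a smooth $B$ satisfying (2), and

$$\mathbb P^N\big\{\text{it accepts, and }\mathbb P\{\text{a new run violates (3)}\}>\varepsilon\big\}\le\beta.\tag{6}$$

Statement (6) is the continuous-time guarantee of [1, Theorem 2], with a prescribed risk level. All three theorems are proved in the Appendix.

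## IV. Certificate Synthesis

Take a smooth $B$ equal to $1$ on $X_U$ and to $0$ wherever $\delta\ge\gamma/8$. It satisfies (2), and it satisfies (3) along every trajectory with $\delta>\gamma/8$. All measurements go into confirming this clearance for the $N$ sampled runs.

### A. Verification Algorithm

Let $c_0=1/2000$, and choose a step $h$ with $T/h$ an integer and

$$h\le h_0:=\min\{c_0/L,\;D/(6V)\}.$$

For each run we keep a *tail* $[a_i,T]$ that has not yet been cleared, and an estimate $\hat x^i$ whose error on the tail is at most $r$.

**Algorithm 1: Verification by Successive Refinement**

1. Measure $N$ runs at the grid times $0,h,\dots,T$. Let $\hat x^i$ be the linear interpolants. Set $a_i=0$ and $r=\max\{LVh^2,\gamma/4\}$.
2. Replace each $a_i$ by $\inf\{t\in[a_i,T]:\delta(\hat x^i(t))\le2r\}$. Remove the tail if this set is empty.
3. If no tail remains, accept and return $B$. Otherwise, if $r\le\gamma/4$, reject.
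4. Update the estimates by Algorithm 2, rejecting if this would exceed the budget. Halve $r$ and return to step 2.

A surviving tail starts within $3r$ of $X_U$. If its run is safe, the whole tail therefore lies in the following set, for every $\rho\ge r$:

$$S(\rho)=\Big\{x(t):\ x\text{ solves (1)},\ t\in[0,T],\ 0<\min_{t'\in[0,t]}\delta(x(t'))\le3\rho\Big\}.$$

At scale $\rho$, this set is no larger than a hypersurface.

**Lemma 1 (Near Misses).** Under Assumption 1, for $f\in\mathcal F$ and $0<\rho\le D/6$, the set $S(\rho)$ is covered by $C\rho^{1-n}$ sets of diameter at most $C\rho$. In particular, its $\rho$-separated subsets have $O(\rho^{1-n})$ points.

### B. Sharing Measurements Between Runs

Algorithm 2 is only called with $r\le LVh^2$. Put $\tau_j=2^{-j}h$, and let $J\ge0$ be the least integer with $LV\tau_J^2\le r$. Then $r\le4LV\tau_J^2$. Define

$$\rho_j=r+\frac{c_0w_jr}{L\tau_j},\qquad 0\le j\le J,\tag{7}$$

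where $w_J=1$ and, for $j<J$, we take $w_j=1/J$ if $n\le3$ and $w_j=2^{-j/4}/7$ if $n\ge4$. Thus $\sum_jw_j\le2$.

A *window* is the restriction of a run to a closed subinterval of its tail. It has level $j<J$ if its duration lies in $(\tau_{j+1},\tau_j]$, and level $J$ if its duration is at most $\tau_J$.

Cover each tail longer than $h$ by at most $T/h$ windows of duration exactly $h$, and regard every other tail as a single window. These windows are the *roots*. Each root contains a grid time.

**Algorithm 2: Halving the Error**

1. Start from the roots, and perform steps 2–5 for $j=0,\dots,J$.
2. Scan the level-$j$ windows by increasing duration. *Select* a window if its estimated arc is at distance more than $3\rho_j$ from those already selected at this level. Call the estimated endpoints of the selected windows *hubs*.
3. Assign to each level-$j$ window $[a,b]$ a hub and a *mark* $\mu\in[a,b]$, with $\hat x(\mu)$ within $12\rho_j$ of that hub.
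4. For each hub in use, choose among its windows a *backward leader* maximising $\mu-a$ and a *forward leader* maximising $b-\mu$.
5. If $j<J$, add the two *halves* of each leader to level $j+1$.
6. Measure all leaders and all halves at their marks. Measure the level-$J$ leaders at their endpoints as well.
7. Interpolate the level-$J$ leaders linearly. Then, for $j=J,\dots,0$, estimate each level-$j$ window by copying the increments of its leaders, as in (11) and (12) below.

Steps 2–5 use only the old estimates, so step 6 is one batch. A root that is not a leader needs no new measurement.

**Lemma 2 (Refinement).** If the estimates have error at most $r$ on all tails, then Algorithm 2 is well defined and reduces the error to at most $r/2$. If, in addition, Assumption 1 holds and all sampled runs are safe, it makes at most $C\,\Phi(h,r)$ measurements, where

$$\Phi(h,r)=\begin{cases}r^{-1/2},&n=2,\\ r^{-1}\ln^2(2+h/\sqrt r),&n=3,\\ h^{n-3}r^{2-n},&n\ge4.\end{cases}$$

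This bound does not depend on the number of runs. One dimension is saved by Lemma 1, and another because marks align windows along the flow.

## V. Example and Comparison

We now describe the systems behind Theorems 1 and 2. Rescale time and space so that $T=3$ and $V=2$, leaving $L>0$ arbitrary. Write $x=(s,y,z)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$, and let

$$X_I=[0,1]^n,\qquad X_U=[2,3]\times[0,1]^{n-2}\times[-1,0].$$

Fix smooth functions $g,\chi:\mathbb R\to[0,1]$ such that $g=0$ on $(-\infty,1]$, $g=1$ on $[3/2,\infty)$, $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[1/2,\infty)$. For $\gamma\le1/8$ and a smooth $\eta(s,y)\ge0$ supported in $2<s<3$, set

$$f_\eta(s,y,z)=\big(1,\;0,\;\gamma g'(s)-\chi(z)\,\partial_s\eta(s,y)\big).\tag{8}$$

The field $f_0$ lifts every run by $\gamma$ and is $\gamma$-safe. Let $\zeta$ be the flow of $\dot z=-\chi(z)$. Once $s(t)\ge3/2$, a run of $f_\eta$ satisfies

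$$z(t)=\zeta_{\eta(s(t),y)}\big(z(0)+\gamma\big),\tag{9}$$

as differentiation shows. This has three consequences for runs with the same initial state.

- **(a)** The states under $f_\eta$ and $f_0$ coincide whenever $\eta(s(t),y)=0$, even after the run has crossed a bump.
- **(b)** If $z(0)\ge1/2$, they coincide at all times.
- **(c)** If $z(0)\le\gamma$ and the run meets a point with $\eta=2\gamma$, it is unsafe under $f_\eta$.

Let $\mathbb P_0$ be the equal mixture of the uniform distributions on $X_I$ and on $X_I\cap\{z\le\gamma\}$. Under $(f_0,\mathbb P_0)$, a run comes within $2\gamma$ of $X_U$ with probability at least $1/2$, so Proposition 1 applies. The table compares total budgets for these cubes, for fixed $\beta$ and $\gamma\to0$, in the two dimensions used in the case studies of [1].

| Method | $n=2$, $\varepsilon=\gamma^{1/2}$ | $n=4$, $\varepsilon=\gamma^2$ |
|---|---|---|
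| Test (4) on $N$ runs | $\Omega(\gamma^{-3/2})$ | $\Omega(\gamma^{-3})$ |
| Best fixed schedule | $\Theta(\gamma^{-1})$ | $\Theta(\gamma^{-5/2})$ |
| Best verifier | $\Theta(\gamma^{-1/2})$ | $\Theta(\gamma^{-2})$ |

These comparisons are asymptotic, and count measurements rather than computation. Unlike [1], Algorithm 1 does not discard unsafe runs.

**Remark 1.** The concentration of $\mathbb P_0$ near a face is essential. Suppose that Assumption 1 holds, $f$ is $\gamma$-safe, $\mathbb P$ has density at most $p$, and $h\asymp1$. A run with a tail at accuracy $r$ starts in $\varphi_{-T}(S(r))$, which has volume $O(r)$ by Lemma 1. It generates $O(2^J)=O(r^{-1/2})$ windows, each measured at most three times. Summing $O(pN\sqrt r)$ over the rounds gives expected cost $O((1+p)N)$, uniformly in $\gamma$.

## VI. Conclusion

For exact measurements of revisitable runs, and unsafe sets with a cone condition, (5) is the worst-case order of the cost of PAC safety verification when $n=2$ or $n\ge4$. It shows how much can be saved over the tightening of [1], and that no method can save more in the worst case. The logarithmic factor for $n=3$ remains open, as does the optimal order when each run can be traversed only once.

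## Appendix

We use the following consequence of Grönwall's inequality, valid for all $t\in\mathbb R$:

$$\|(\varphi_tp-p)-(\varphi_tq-q)\|\le(e^{L|t|}-1)\|p-q\|.\tag{10}$$

In particular, $\varphi_t$ is $e^{L|t|}$-Lipschitz. Letting $q$ tend to $p$ along a trajectory gives $\|\dot x(t)-\dot x(t')\|\le(e^{L|t-t'|}-1)\|\dot x(t')\|$. For $|t|\le h_0$ we have $e^{L|t|}-1\le2L|t|\le1/2$.

### I. Proofs of Theorems 1 and 2

For integers $k,m\ge1$, divide $[0,1]^{n-2}$ into $K=k^{n-2}$ equal cubes, called *lanes*, and divide $[2,3]$ into $m$ equal intervals. A *cell* is the interior of the product of an interval and a lane.

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. The *bump* of the cell with lowest corner $(s_0,y_0)$ is

$$2\gamma\,\psi(m(s-s_0))\prod_{l=1}^{n-2}\psi(k(y_l-y_{0,l})).$$

A *wide bump* is the same expression without the product.

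Let $\eta$ be a sum of bumps of distinct cells, or one wide bump. The last component of (8) then has size $O(\gamma m)$ and gradient $O(\gamma m\max\{m,k\})$. Hence there is $c_1>0$ such that $f_\eta\in\mathcal F$ whenever

$$\gamma m\max\{m,k\}\le c_1 .$$

We only use pairs $(k,m)$ satisfying this, and we take $\gamma_0=\min\{c_1,1/8\}$.

*Step 1: hidden cells.* Suppose $K\le\max\{1,2^{-n-1}N\}$. We show that $Q>Km/4$. Assume otherwise, and put $\ell=\lfloor2^{n-1}K\varepsilon\rfloor+1$. The parameter ranges and $N\le2\ln(1/\beta)/\varepsilon$ give

$$\ell-1\le K/2,\qquad \ell-1\le\tfrac12\ln(1/\beta).$$

Draw $\ell$ cells in turn, each uniformly among the cells of lanes not yet used. Let $\eta$ be the sum of their bumps. By (c), every such $(f_\eta,\mathbb P_0)$ has risk at least $\ell\,2^{1-n}/K>\varepsilon$.

Fix the initial states and the verifier's randomness, and execute it under $f_0$. Call a cell *probed* if it contains the $(s,y)$ coordinates of a measured state. At most $Km/4$ cells are probed, and each draw is uniform over at least $Km/2$ cells. All draws therefore avoid the probed cells with probability at least $2^{-\ell}$. In that event, (a) and induction on the measurements show that the execution under $f_\eta$ is identical.

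By completeness for $(f_0,\mathbb P_0)$, the acceptance probability averaged over $\eta$ is at least $2^{-\ell-1}\ge\sqrt\beta/4>\beta$. This contradicts soundness for some $\eta$.

*Step 2: rare runs.* Let $\mathbb P_1$ be uniform on $X_I\cap\{z\ge1/2\}$, and let $\mathbb P_2=(1-4\varepsilon)\mathbb P_1+4\varepsilon\mathbb P_0$. Call a run *rare* if it is drawn from the second component. For any wide bump $\eta$, the risk of $(f_\eta,\mathbb P_2)$ is at least $2\varepsilon$.

Take $m=k=1$. Numbering runs in order of first use, we may assume that only the first $Q$ are measured. Conditionally on none of them being rare, (b) shows that the data have the same law as under $(f_0,\mathbb P_1)$. Thus

$$\beta\ge\tfrac12(1-4\varepsilon)^Q\ge\tfrac12e^{-8\varepsilon Q},$$

which gives $Q\ge cN$.

*Step 3: proof of Theorem 2.* For $n=2$, apply Step 1 with $k=1$ and $m=\lfloor\sqrt{c_1/\gamma}\rfloor$, and combine it with Step 2.

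For $n\ge3$, take

$$k=\max\{1,\lfloor(2^{-n-1}N)^{1/(n-2)}\rfloor\}\asymp N^{1/(n-2)}.$$

If $k>c_1/\gamma$, then $q_n(N,\gamma)=O(N)$ and Step 2 suffices. Otherwise take $m=\lfloor\min\{\sqrt{c_1/\gamma},\,c_1/(\gamma k)\}\rfloor\ge1$. Step 1 gives

$$Q>Km/4\ge c\min\{N\gamma^{-1/2},N^{1-1/(n-2)}\gamma^{-1}\},$$

and Step 2 supplies the remaining term.

*Step 4: proof of Theorem 1.* Take $k=1$ and $m=\lfloor\sqrt{c_1/\gamma}\rfloor$, and suppose a fixed schedule has $Q\le m/(32\varepsilon)$. Under $\mathbb P_2$, the number of measurements made on rare runs has mean at most $m/8$. By Markov's inequality, it exceeds $m/2$ with probability at most $1/4$.

Under $(f_0,\mathbb P_2)$, the verifier therefore accepts and makes at most $m/2$ such measurements with probability at least $1/4$. In that event, a wide bump on a uniformly random interval avoids them all with probability at least $1/2$. By (a) and (b), some $(f_\eta,\mathbb P_2)$ is accepted with probability at least $1/8>\beta$, contradicting soundness. ∎

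### II. Proof of Lemma 1

Choose a constant $\theta>0$ with $V\theta\le D/2$ and $e^{L\theta}-1\le\kappa/4$. Let $X$ be the bounded set of points within $VT$ of $X_I$. For $e\in\mathcal E$, let $S_e$ consist of those $p\in X$ whose backward arc $\{\varphi_tp:-\theta\le t\le0\}$ avoids $X_U$, but passes within $3\rho$ of some $u\in X_U$ having direction $e$.

Suppose $p,p'\in S_e$ and $p'-p=\sigma e+w$, with $0\le\sigma\le R$ and $\|w\|\le\rho$. Take $t$ and $u$ witnessing $p\in S_e$. By (10),

$$\|\varphi_tp'-(u+\sigma e)\|\le3\rho+\rho+\tfrac\kappa4(\sigma+\rho)\le5\rho+\tfrac{\kappa\sigma}4 .$$

As $\varphi_tp'\notin X_U$, Assumption 1 forces the left side to exceed $\kappa\sigma$. Hence $\sigma<7\rho/\kappa$.

Cover $X$ by $O(\rho^{1-n})$ boxes of length $R$ along $e$ and cross-sectional diameter $\rho$. By the previous paragraph, the part of $S_e$ in each box has diameter $O(\rho)$.

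Now let $x(t)\in S(\rho)$, with $\delta(x(t'))\le3\rho$ for some $t'\le t$. Then $Vt'\ge D-3\rho\ge D/2$, so $t'\ge\theta$. Choose the integer $l\ge0$ with $t-l\theta\in[t',t'+\theta)$. The backward arc of $x(t-l\theta)$ lies in $x([0,t])$ and contains $x(t')$, so this point belongs to some $S_e$. Consequently,

$$S(\rho)\subseteq\bigcup_{0\le l\le T/\theta}\ \bigcup_{e\in\mathcal E}\varphi_{l\theta}(S_e).$$

The union has $O(1)$ terms and each map is $e^{LT}$-Lipschitz, which gives the required cover. Each set of the cover contains $O(1)$ points of any $\rho$-separated set. ∎

### III. Proof of Lemma 2

*Marks exist.* A selected window can be marked at an endpoint. Consider an unselected level-$j$ window $x|_{[a,b]}$. Since $r\le\rho_j$, there are a selected window $y|_{[a',b']}$ with $b'-a'\le b-a$, and times $t\in[a,b]$, $t'\in[a',b']$, such that

$$\|x(t)-y(t')\|\le3\rho_j+2r\le5\rho_j .$$

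Either $t'-a'\le t-a$ or $b'-t'\le b-t$. Flow both points backwards in the first case, and forwards in the second. This shows that $x|_{[a,b]}$ passes within $10\rho_j$ of an endpoint of $y|_{[a',b']}$. The corresponding estimates are within $12\rho_j$, as step 3 requires.

It follows that the true marked states of two windows with the same hub are within $24\rho_j+2r\le26\rho_j$.

*Accuracy.* Put $E_j=r/8+52L\sum_{l=j}^J\tau_l\rho_l$, so that $E_{J+1}=r/8$. By (7),

$$E_0\le r/8+52(2Lh+2c_0)r\le r/4 .$$

We show by downward induction that the level-$j$ leaders have estimates with error at most $E_{j+1}$. For $j=J$, linear interpolation has error at most $LV\tau_J^2/8\le r/8$.

Assume the claim at level $j$. Let $x$ be any level-$j$ window, with mark $\mu$, and let $\mu+\sigma$ be a time in it. Let $y$ be the forward leader of its hub if $\sigma\ge0$, and the backward leader otherwise. Write $\mu'$ for the mark of $y$ and $\tilde y$ for its estimate. By the choice of leaders, $\mu'+\sigma$ lies in the window of $y$. Since $y(\mu')$ was measured, we can compute

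$$G(\mu+\sigma)=\tilde y(\mu'+\sigma)-y(\mu').\tag{11}$$

By (10), this differs from $x(\mu+\sigma)-x(\mu)$ by at most $E_{j+1}+2L\tau_j\cdot26\rho_j=E_j$. We estimate $x(t)$ by

$$\begin{cases}x(\mu)+G(t),&\text{if the window is a half},\\ x(t_*)+G(t)-G(t_*),&\text{if it is a root containing the grid time }t_*.\end{cases}\tag{12}$$

Halves have error at most $E_j$. They cover the level-$(j-1)$ leaders, which completes the induction. Roots have error at most $2E_j\le r/2$, and they cover the tails.

*Cost.* Let $A_j$ be the number of selected windows at level $j$. That level has at most $2A_j$ hubs and $4A_j$ leaders. Each leader accounts for three measurements: its own mark, and either the marks of its halves or its endpoints. The total is at most $12\sum_jA_j$.

Suppose all runs are safe. From $r\le LVh^2$ and $r\le4LV\tau_J^2$ we get

$$r\le\rho_j\le5c_0Vh\le D/6 .$$

All level-$j$ windows therefore lie in $S(\rho_j)$, and Lemma 1 applies. The true arcs of the selected ones are more than $3\rho_j-2r\ge\rho_j$ apart. Taking one point from each arc at level $J$, where $\rho_J\asymp\sqrt r$, gives

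$$A_J\le Cr^{(1-n)/2}.\tag{13}$$

A run with a tail travels at least $D-3r\ge D/2$. Its speed is thus at least $D/(2T)$ at some time, and at least $v=e^{-LT}D/(2T)$ throughout $[0,T]$. Within a window, $\|\dot x(t)-\dot x(t')\|\le\frac12\|\dot x(t')\|$, so $\|x(t)-x(t')\|\ge v|t-t'|/2$.

For $j<J$, each selected arc has duration above $\tau_j/2$. It therefore contains a $\rho_j$-separated set of at least $v\tau_j/(4\rho_j)$ points. Applying Lemma 1 to the union of these sets yields

$$A_j\le C\tau_j^{-1}\rho_j^{2-n}\le C\tau_j^{n-3}(w_jr)^{2-n}.\tag{14}$$

We now sum (13) and (14).

- For $n=2$, the sum is $O(\sum_{j<J}\tau_j^{-1}+r^{-1/2})=O(r^{-1/2})$.
- For $n=3$, it is $O((J^2+1)/r)$, and $J=O(\ln(2+h/\sqrt r))$.
- For $n\ge4$, (14) is at most $Ch^{n-3}r^{2-n}2^{-j(3n-10)/4}$, which is summable in $j$. Also, (13) is $O(h^{n-3}r^{2-n})$ because $\sqrt r=O(h)$. ∎

### IV. Proof of Theorem 3

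By Lemma 2, the error on the tails is at most $r$ in every round of Algorithm 1. Moreover, $r>\gamma/8$ throughout.

*Soundness.* A time removed in step 2 satisfies $\delta(x^i(t))>r>\gamma/8$. On acceptance, all $N$ runs therefore satisfy (3). The function $B$ does not depend on the data. Hence, if (3) fails with probability greater than $\varepsilon$, acceptance has probability at most $(1-\varepsilon)^N\le\beta$, as in [6]. This proves (6). Soundness follows because unsafe runs violate (3).

*Budget.* Refinement occurs at successively halved values $r>\gamma/4$. If all runs are safe, Lemma 2 and geometric summation bound the total cost by

$$C\big(N/h+\Phi(h,\gamma)\big).\tag{15}$$

The second term is absent if $LVh^2\le\gamma/4$. Requiring that $T/h$ be an integer and $h\le h_0$ changes the following choices only by constant factors.

- For $n=2$, take $h\asymp1$. Then (15) is $O(N+\gamma^{-1/2})$.
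- For $n\ge3$, one option is $h\asymp\sqrt\gamma$ with $LVh^2\le\gamma/4$. This costs $O(N\gamma^{-1/2})$.
- The other option is $h\asymp\min\{1,\gamma N^{1/(n-2)}\}$, for which $N/h\asymp N+N^{1-1/(n-2)}/\gamma$. If $n\ge4$, then $\Phi(h,\gamma)=(h/\gamma)^{n-2}/h=O(N/h)$. If $n=3$, then $\Phi(h,\gamma)=O(\gamma^{-1}\ln^2(1/\gamma))$.

Choose the cheaper option, and use the resulting bound as the budget. There are $O(\ln(1/\gamma))$ rounds, with one batch each.

*Completeness.* If $f$ is $\gamma$-safe, all runs are safe and the budget is never exceeded. A tail surviving step 2 with $r\le\gamma/4$ would satisfy $\delta(x^i(a_i))\le3r<\gamma$, which is impossible. The algorithm therefore accepts. ∎
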